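# Freezing the Singular Distribution: A Gauge Perspective on the Slow Phase of Pre-training

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) observe that the trace-normalized singular values of Transformer weights almost stop moving early in pre-training, and they interpret the small remaining motion as the limit on further progress. We ask whether this motion is needed at all. Suppose that the singular distributions of the query and key matrices drift by a relative amount $\varepsilon$, that their condition numbers are bounded, and that the spectrum of their product is spread out. We prove that at large width $d$ the run has a *frozen twin*. This is a sequence of weights that computes exactly the same function at every step and has exactly constant query and key singular distributions. It stays within relative operator-norm distance $\tilde O(\sqrt\varepsilon+d^{-1/2})$ of the run, for any data, loss, optimizer and number of steps. The square root is optimal, and the spread hypothesis cannot be dropped.

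## 1. Introduction

The loss of a language model falls quickly at first and slowly afterwards. Zhang et al. (2026) connect this transition to the **Stability of Singular Distribution (SoSD)**: the normalized spectrum of each weight matrix settles at about the time when the loss slows down. They argue that the settled spectrum is a bottleneck, so that later progress is bounded by the variation that remains.

An attention head sees its query and key matrices only through $W_QW_K^\top$. Many pairs, with different singular distributions, therefore compute the same function. The remaining variation might be necessary for learning, or it might be an artifact of the pair that the optimizer happens to hold. This suggests the following question:

> *If the singular distributions of a run are almost constant, is there a nearby run that computes the same functions and whose singular distributions are exactly constant?*

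Resetting the singular values changes the function. Compensating in the other matrix changes its singular values in turn. Moreover, the distributions observed at the onset of SoSD may be unable to represent later products at all. Our contributions are as follows:

1. **Exact SoSD.** We answer the question positively, at a cost of order $\sqrt\varepsilon$ that grows only polylogarithmically with the width (Theorem 4.3). The frozen distributions can be chosen at the start of the window.
2. **Optimality.** We show that a cost of order $\sqrt\varepsilon$ is unavoidable, and that without a spread hypothesis the cost need not vanish with $\varepsilon$ (Theorem 4.4).
3. **Interpreting the slow phase.** The twin has the loss curve of the original run and zero query and key spectral variation. Every sufficiently small further step from it can also be reproduced without spectral variation.

## 2. Related Work

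**Stable and Fixed Spectra in Training.** Early stabilization of query and key spectra is also reported by Ndubuaku et al. (2026). POET (Qiu et al., 2025), Pion (Shi et al., 2026) and ISO (Zhu et al., 2026) fix singular values by design. The convergence analysis of Pion gives stationarity within the fixed-spectrum set, whereas we compare this set with an unconstrained run. The query–key gauge symmetry is well known, and Singh (2026) uses gauge-equivalent twins to study optimizers.

**Prescribed Spectra and Their Stability.** Horn's inequalities decide whether a matrix has a factorization with prescribed singular values (Knutson & Tao, 1999; Klyachko, 2000; Kapovich et al., 2009). They do not locate such a factorization. Moment maps have qualitative openness properties (Sjamaar, 1998), and local square-root estimates are known for the Schur–Horn map (Chen & Li, 2024; Tam, 2026). The Paulsen problem asks a similar stability question for frames, in the Frobenius norm (Kwok et al., 2018; Hamilton & Moitra, 2019; Ramachandran, 2021). We know of no earlier bound that keeps a matrix product exact, holds in operator norm with polylogarithmic dependence on dimension, and uses one pair of spectra for a whole family.

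**Origins of the Method.** The plan of perturbing at random and then correcting comes from Kwok et al. (2018). The link between expansion and small corrections appears in Kwok et al. (2019). Our expansion property is a quantitative form of dimension expansion (see Li et al., 2022). Our counting argument is in the tradition of Herrero & Szarek (1986), and the correction step uses the variational method of Ekeland (1974).

## 3. From Stable to Frozen Singular Distributions

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a matrix $W$ of rank $d$, let $\sigma_1\ge\dots\ge\sigma_d$ be its nonzero singular values and let $\lambda(W)=(\log\sigma_i)_{i\le d}$. Its singular distribution $\hat\Sigma(W)$ has entries $\hat\sigma_i=\sigma_i/\sum_j\sigma_j$.

A *run* is any family of pairs $W_Q(t),W_K(t)\in\mathbb R^{D\times d}$ of rank $d\ge4$, indexed by $t\ge t_0$.

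**Definition 3.1 (Drift).** A run has *drift at most* $\varepsilon$ if
$$\big|\log\hat\sigma_i(W_\bullet(t))-\log\hat\sigma_i(W_\bullet(t_0))\big|\le\varepsilon\qquad\text{for all } t,\ i\text{ and }\bullet\in\{Q,K\}.$$

**Definition 3.2 (Frozen Twin).** A *frozen twin* is a run
$$W_Q'(t)=W_Q(t)G_t,\qquad W_K'(t)=W_K(t)G_t^{-\top},\qquad G_t\in GL_d(\mathbb R),$$
for which $\hat\Sigma(W_Q'(t))$ and $\hat\Sigma(W_K'(t))$ do not depend on $t$. We call $G_t$ a *gauge*.

Every factorization of $P_t=W_Q(t)W_K(t)^\top$ into two $D\times d$ matrices arises from a gauge. As in SoSD, the norms of the twin are free to change.

Freezing one matrix is easy: rescale its singular directions and compensate in the other. Freezing both meets real obstructions. For instance, $\|P\|\le\|W_Q\|\|W_K\|$ is an equality when $W_Q=W_K$. If such a run sharpens its top singular value, no pair with the earlier distributions represents the later product.

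## 4. Theoretical Analysis

### 4.1 Setup

We consider a head with scores $XW_QW_K^\top X^\top/\sqrt d$ on input $X$. The single-head model of Zhang et al. (2026) is the case $D=d$. The rest of the network, the loss and the optimizer are arbitrary. The twin leaves all other parameters unchanged.

Put $m=\lceil d/\log d\rceil$. The *spread* of a matrix $P$ of rank $d$ is
$$\gamma(P)=\min\Big\{1,\ \min_{i\le d-m}\big(\lambda_i(P)-\lambda_{i+m}(P)\big)\Big\}.$$

**Assumption 4.1 (Non-Degeneracy and Spread).** For all $t$:

1. The condition numbers of $W_Q(t)$ and $W_K(t)$ are at most $\kappa$.
2. The product satisfies $\gamma(P_t)\ge\gamma>0$.

**Remark 4.2.** The first condition is also assumed by Zhang et al. (2026). The second allows repeated singular values and requires no gap between neighbors. If the log singular values of $P_t$ are quantiles of a bounded density, then $\gamma$ is at least of order $1/\log d$.

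### 4.2 Exact Stability of Singular Distribution

**Theorem 4.3 (Exact SoSD).** *For every $\kappa$ there are constants $c,C>0$ with the following property. Let a run satisfy Assumption 4.1 and have drift at most $\varepsilon$. Put*
$$\Lambda=\frac{\log^3d}{\gamma},\qquad \omega=\sqrt\varepsilon+\Lambda\sqrt{\frac{\log d}{d}},$$
*and suppose that $\Lambda\omega\le c$. Then the run has a frozen twin with the following properties.*

1. ***Closeness.*** *For all $t$, $\|G_t-I\|\le C\Lambda\omega$.*
2. ***Choice at onset.*** *The two frozen distributions depend only on $d,\kappa,\gamma,\varepsilon$ and the two singular distributions at time $t_0$.*
3. ***Further steps.*** *Fix $t$ and $0\le s\le c\omega^2$. Suppose that $\|W_\bullet^+-W_\bullet'(t)\|\le s\|W_\bullet'(t)\|$ for $\bullet\in\{Q,K\}$. Then some $G$ with $\|G-I\|\le Cs/\omega$ gives $W_Q^+G$ and $W_K^+G^{-\top}$ the same two frozen distributions.*

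The proof is in Appendix B. When $\gamma$ is of order $1/\log d$, the first bound reads
$$\|G_t-I\|=O\big(\sqrt\varepsilon\,\log^4d+d^{-1/2}\log^{9}d\big).$$

The proof applies a random gauge of size $r$, which has two effects.

- It shifts each spectrum by an amount that, up to small fluctuations, depends only on that spectrum. The shifted spectra at all times therefore stay close to one fixed pair, although the singular vectors may move arbitrarily.
- It destroys all approximately common invariant subspaces of the two Gram matrices. After this, any spectral error up to about $r^2$ can be removed exactly by a second gauge.

Taking $r$ slightly larger than $\sqrt\varepsilon$ removes the drift.

### 4.3 Optimality

**Theorem 4.4 (Lower Bounds).** *There is an absolute constant $c>0$ such that the following hold for all $d\ge4$ and $0<\varepsilon\le1/2$. Both runs below have two time steps, drift at most $\varepsilon$ and condition numbers at most $e^3$.*

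1. *There is a run with spread at least $1/\log d$ for which every frozen twin has $\max_t\|G_t-I\|\ge c\sqrt\varepsilon$.*
2. *For even $d$, there is a run with spread at most $\varepsilon$ for which every frozen twin has $\max_t\|G_t-I\|>1/10$.*

The proof is in Appendix C. For spread of order $1/\log d$ and $\varepsilon\ge1/d$, Theorem 4.3 is thus optimal up to powers of $\log d$.

## 5. Interpreting the Slow Phase via Frozen Twins

### 5.1 Loss Decrease and Spectral Variation

The twin has the same loss as the run at every step, and its query and key distributions have zero variation. Any bound on the loss decrease that vanishes with these two variations must therefore fail for the twin whenever the loss decreases.

The two-phase theorem of Zhang et al. (2026) concerns gradient descent, and the twin need not follow gradient descent. The two results are about different trajectories.

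**Takeaway.** Under our hypotheses, a link between slow descent and query–key spectral variation reflects how the optimizer chooses its factorization. The functions that it learns do not require this variation.

### 5.2 Spectrum-Preserving Training

Section 3 shows that freezing the observed distributions can exclude the very next product. Freezing the slightly smoothed distributions of Theorem 4.3 excludes none of the products in the window. By part 3, it also excludes no sufficiently small step from the twin.

**Takeaway.** Given bounds on the future drift, spread and condition numbers, one can choose at the onset of SoSD a pair of spectra that represents the entire window.

## 6. Conclusion and Discussion

Approximate stability of the query and key distributions can be made exact without changing the network function. Up to logarithms, the optimal cost is the square root of the drift.

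The result has several limits. It is asymptotic in the width, and its constants are too large to give numerical guarantees for current models. Small drift is a hypothesis, stronger than small increments or high cosine similarity. Consecutive gauges need not be as close as consecutive iterates.

The theorem applies to each head separately, and also to a value matrix paired with an output projection. It does not cover a value matrix with a fixed readout, the concatenation of several heads, or rotary embeddings, since these restrict the available gauges.

## Appendix A. Proofs of Auxiliary Lemmas

Throughout, $\delta=1/\log d$, $[A,f]=Af-fA$ and $\langle f,g\rangle=\operatorname{tr}(f^\top g)$.

A pair $(A,B)$ of symmetric $d\times d$ matrices is **$\tau$-connected** if every symmetric $f$ satisfies
$$\tau\min_{z\in\mathbb R}\|f-zI\|_*\le\|[A,f]\|_*+\|[B,f]\|_*.$$
Since $\|[E,f]\|_*\le2\|E\|\,\|f-zI\|_*$ for every $E$ and $z$, this property is stable under perturbation:
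$$\|A'-A\|+\|B'-B\|\le\tau/4\quad\Longrightarrow\quad(A',B')\text{ is }\tfrac\tau2\text{-connected}.\tag{1}$$

**Lemma A.1 (Exact Correction).** *Let $b\ge1$ and $0<\tau\le1$. Let $U,V$ have $d$ columns, rank $d$ and norms at most $b$, and let $(U^\top U,V^\top V)$ be $\tau$-connected. Let $\alpha,\beta\in\mathbb R^d$ be nonincreasing, with*
$$\sum_i(\alpha_i+\beta_i)=\sum_i\big(\lambda_i(U)+\lambda_i(V)\big).$$
*Define*
$$\mathcal E(G)=\max\big\{\|\lambda(UG)-\alpha\|_\infty,\ \|\lambda(VG^{-\top})-\beta\|_\infty\big\}.$$
*If $\mathcal E(I)\le\tau^2/(1400b^4)$, then there is $G$ with $\mathcal E(G)=0$ and*
$$\|G-I\|\le34b^2\mathcal E(I)/\tau<\tau/(40b^2).$$
*The Gram matrices of $UG$ and $VG^{-\top}$ form a $\tau/2$-connected pair.*

*Proof.* Put $\rho=\tau/(40b^2)$ and let $\|G-I\|\le\rho$. The Gram matrices $A$ of $UG$ and $B$ of $VG^{-\top}$ differ from the original ones by at most $9\rho b^2\le\tau/4$ in total. By (1), $(A,B)$ is $\tau/2$-connected. Also $\|A\|,\|B\|\le2b^2$.

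*A descent direction.* Choose orthonormal eigenbases of $A$ and $B$, in decreasing order of eigenvalue. Let $x$ be diagonal in the first basis, with entries $\alpha_i-\lambda_i(UG)$. Let $y$ be diagonal in the second, with entries $\beta_i-\lambda_i(VG^{-\top})$. Then $\|x\|,\|y\|\le\mathcal E(G)$. A gauge preserves the sum of all log singular values of the pair, so $\operatorname{tr}x+\operatorname{tr}y=0$.

Let $f$ and $g$ be symmetric, with $[A,f]=0$ and $[B,g]=0$. For a suitable $z$,
$$\|f-zI\|_*\le\frac2\tau\|[B,f-g]\|_*\le\frac{8b^2}\tau\|f-g\|_*.$$
Using $\|g-zI\|_*\le\|f-zI\|_*+\|f-g\|_*$, we obtain
$$|\langle f,x\rangle+\langle g,y\rangle|=|\langle f-zI,x\rangle+\langle g-zI,y\rangle|\le\frac{17b^2}{\tau}\,\mathcal E(G)\,\|f-g\|_*.$$
Thus $f-g\mapsto\langle f,x\rangle+\langle g,y\rangle$ is a well-defined linear functional on a subspace of the symmetric matrices. By Hahn–Banach, it is represented by a symmetric $Y$ with
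$$\|Y\|\le17b^2\mathcal E(G)/\tau.$$
On every eigenspace of $A$, the compression of $Y$ equals that of $x$. On every eigenspace of $B$, the compression of $-Y$ equals that of $y$.

Now $e^{sY}Ae^{sY}=A+s(YA+AY)+O(s^2)$. By first-order perturbation theory, an eigenvalue $a$ of $A$ splits into the values $a(1+2sx_i)+o(s)$, where $x_i$ runs over the entries of $x$ on that eigenspace. These entries are nonincreasing because $\alpha$ is. Hence, as $s\downarrow0$,
$$\lambda(UGe^{sY})=(1-s)\lambda(UG)+s\alpha+o(s).$$
The same argument applies to $VG^{-\top}e^{-sY}$ and $\beta$. Therefore
$$\mathcal E(Ge^{sY})=(1-s)\mathcal E(G)+o(s).\tag{2}$$

*Minimization.* Let $G$ minimize $\mathcal E(G)+\frac{\tau}{34b^2}\|G-I\|$ on the closed ball $\|G-I\|\le\rho$. Comparison with $I$ gives $\|G-I\|\le34b^2\mathcal E(I)/\tau<\rho$, so $G$ is interior.

Replace $G$ by $Ge^{sY}$. Since $\|G\|\le3/2$, the second term grows by at most $\frac34s\,\mathcal E(G)+o(s)$. By (2), the first term falls by $s\,\mathcal E(G)+o(s)$. Minimality forces $\mathcal E(G)=0$. ∎

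A symmetric pair $(H,N)$ is **$h$-expanding** if the following holds for every orthogonal projection $F$ of rank $1\le k\le d/2$. At least one of $(I-F)HF$ and $(I-F)NF$ has at least $\delta k$ singular values that are at least $h$.

**Lemma A.2 (Expansion Implies Connectedness).** *An $h$-expanding pair is $h/(24\log^3d)$-connected.*

*Proof.* Let $f$ be symmetric, and work in an eigenbasis with $f_1\ge\dots\ge f_d$. Put $\Gamma=\|[H,f]\|_*+\|[N,f]\|_*$.

Fix $k\le d/2$, and let $j=\lceil\delta k\rceil$ and $l=\lceil j/2\rceil$. For some $Z\in\{H,N\}$, the block of $Z$ with rows $i>k$ and columns $a\le k$ has at least $j$ singular values of size at least $h$. Delete its first $l-1$ rows. The remaining block $Z_0$ has at least $j-l+1\ge l$ such singular values, so $\|Z_0\|_*\ge lh$.

The corresponding block $Z_1$ of $[Z,f]$ has entries $(f_a-f_i)Z_{ia}$. Let $f_-=\operatorname{diag}(f_i)_{i\ge k+l}$ and $f_+=\operatorname{diag}(f_a)_{a\le k}$. If $f_k>f_{k+l}$, then
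$$Z_0=\int_0^\infty e^{sf_-}Z_1e^{-sf_+}\,ds,\qquad\text{so}\qquad\|Z_0\|_*\le\frac{\Gamma}{f_k-f_{k+l}}.$$
In all cases, therefore,
$$f_k-f_{k+l}\le\frac{\Gamma}{hl}\le\frac{2\Gamma}{h\delta k},\qquad k+l\ge(1+\delta/2)k.$$

Iterate until the index exceeds $d/2$, and sum the geometric series. With $z=f_{\lfloor d/2\rfloor+1}$, this gives
$$0\le f_k-z\le\frac{6\Gamma}{h\delta^2k}\qquad(k\le d/2).$$
The same argument for $-f$ gives the same bound on $z-f_{d+1-k}$. Since $\sum_{k\le d/2}1/k\le2\log d$, we conclude that $\|f-zI\|_*\le24\Gamma\log^3d/h$. ∎

**Lemma A.3 (Change of Frame).** *Let $U,V\in GL_d(\mathbb R)$ have singular values in $[1/b,b]$, and let $P=UV^\top$. If $(UU^\top,PP^\top)$ is $\tau$-connected, then $(U^\top U,V^\top V)$ is $\tau/(2b^4)$-connected.*

*Proof.* Write $U=RO$ with $R$ positive definite and $O$ orthogonal, and put $B=OV^\top VO^\top$. Then $(U^\top U,V^\top V)$ is orthogonally conjugate to $(R^2,B)$, while $(UU^\top,PP^\top)=(R^2,RBR)$.

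The identity $[R,f]=\int_0^\infty e^{-sR}[R^2,f]e^{-sR}\,ds$ gives $\|[R,f]\|_*\le\frac b2\|[R^2,f]\|_*$. By the Leibniz rule,
$$\|[RBR,f]\|_*\le b^4\|[R^2,f]\|_*+b^2\|[B,f]\|_*.$$
The claim follows. ∎

Let $\Xi$ be a symmetric Gaussian matrix with independent centered entries on and above the diagonal. The variances are $1/d$ off the diagonal and $2/d$ on it. Its law is invariant under orthogonal conjugation, and $\operatorname{Var}\langle T,\Xi\rangle=2\|T\|_F^2/d$ for symmetric $T$.

We use two standard facts (Davidson & Szarek, 2001). First, $\Pr(\|\Xi\|>3)\to0$ as $d\to\infty$. Second, if $\varphi$ is $r$-Lipschitz in the Frobenius norm, then
$$\Pr\big(|\varphi(\Xi)-\mathbb E\varphi(\Xi)|>s\big)\le2e^{-ds^2/(4r^2)}.\tag{3}$$

**Lemma A.4 (A Random Gauge Creates Expansion).** *For every $\kappa$ there are $c_\kappa>0$ and $d_0$ such that the following holds for $d\ge d_0$. Let $U,V\in GL_d(\mathbb R)$ have singular values in $[1/\kappa,\kappa]$, and let $P=UV^\top$. Suppose that $\gamma(P)\ge\gamma\ge d^{-1/2}$ and $d^{-1/2}\le r\le1/6$. Put*
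$$H=U(I+r\Xi)U^\top,\qquad N=PP^\top.$$
*With probability at least $3/4$, we have $\|\Xi\|\le3$ and $(H,N)$ is $c_\kappa\gamma r$-expanding.*

*Proof.* We will fix $u\in(0,1)$ at the end, depending only on $\kappa$, and take $d_0\ge\max\{1/u,10\kappa^4\}$. Put
$$w=\gamma\kappa^{-4},\qquad\eta=ur,\qquad h=w\eta.$$
Then $w,\eta\in[d^{-3/2},1]$.

Work in a basis where $N=\operatorname{diag}(n_i)$ is nonincreasing. The $n_i$ lie in $[\kappa^{-4},\kappa^4]$, and the spread hypothesis gives $n_i-n_{i+m}\ge2w$. Thus every open interval of length $2w$ contains at most $m$ of them.

Fix $k\le d/2$. To *round* a number means to replace it by a nearest multiple of $d^{-10}$. All numbers rounded below have absolute value at most $2\kappa^4$, so each has at most $d^{11}$ possible outcomes.

Consider a matrix with at most $d$ rows, $k$ columns, rank less than $\delta k$ and norm at most $2\kappa^4$. Its singular value decomposition writes it as $R_1R_2^\top$, where each factor has $\lceil\delta k\rceil-1$ columns. The factors contain at most $2\delta kd$ numbers. Rounding them changes each entry of the product by at most $d^{-8}$.

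**Step 1: Few subspaces fail to expand under $N$.** Let $\mathcal F_k$ consist of the $d\times k$ matrices $\Phi$ with orthonormal columns that satisfy two conditions:

- $\Phi^\top N\Phi=\operatorname{diag}(z_a)$ is diagonal.
- $(I-\Phi\Phi^\top)N\Phi$ has fewer than $\delta k$ singular values of size at least $h$.

Truncating the singular value decomposition of the last matrix gives
$$(n_i-z_a)\Phi_{ia}=R_{ia}+E_{ia},\qquad\operatorname{rank}R<\delta k,\quad\|R\|\le\kappa^4,\quad\|E\|_F\le h\sqrt k.\tag{4}$$

Associate with $\Phi$ a *record* containing the rounded values $\tilde z_a$, the rounded factors of $R$, and the rounded entries $\Phi_{ia}$ for which $|n_i-\tilde z_a|<w$. It contains at most $k+2\delta kd+mk\le5\delta kd$ numbers. Since $\delta=1/\log d$, there are at most $e^{55kd}$ records.

Suppose that $\Phi$ and $\Phi'$ have the same record. Their recorded entries differ by at most $d^{-10}$. For the other entries, (4) gives
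$$|\Phi_{ia}-\Phi'_{ia}|\le\big(|E_{ia}|+|E'_{ia}|+4d^{-8}\big)/w.$$
Hence $\|\Phi-\Phi'\|_F\le3\eta\sqrt k$. Choose one representative in $\mathcal F_k$ for each record that occurs. These representatives do not depend on $\Xi$.

**Step 2: Reduction to finitely many events.** Suppose that $\|\Xi\|\le3$, so that $\|H\|\le\frac32\kappa^2$. Suppose also that $h$-expansion fails at a projection $F$ of rank $k$. Then $F=\Phi\Phi^\top$ for some $\Phi\in\mathcal F_k$. Moreover, $(I-F)H\Phi$ is within Frobenius distance $\eta\sqrt k$ of a matrix of rank less than $\delta k$ and norm at most $\|H\|$.

Let $\Phi'$ be the representative of $\Phi$, and put $F'=\Phi'\Phi'^\top$. Then $\|F-F'\|_F\le6\eta\sqrt k$, and so
$$\|(I-F')H\Phi'-(I-F)H\Phi\|_F\le9\|H\|\eta\sqrt k.$$
Let $\Psi'$ be a fixed orthonormal basis of the complement of $F'$. Multiply by $\Psi'^\top$ and round the factors of the resulting low-rank matrix. We obtain
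$$\|\Psi'^\top H\Phi'-Z\|_F\le16\kappa^2\eta\sqrt k\tag{5}$$
for some $Z$ in a deterministic list of at most $e^{22kd}$ matrices.

**Step 3: Each event is unlikely.** Fix $\Phi'$ and $Z$, and do not condition on $\|\Xi\|$. The matrix $\Psi'^\top H\Phi'$ is a Gaussian vector of dimension $n=k(d-k)\ge kd/2$.

For a test matrix $T$, the symmetric part $T_s$ of $\Psi'T\Phi'^\top$ has $\|T_s\|_F^2=\|T\|_F^2/2$. Therefore
$$\operatorname{Var}\langle T,\Psi'^\top H\Phi'\rangle=\frac{2r^2}d\|U^\top T_sU\|_F^2\ge\frac{r^2}{\kappa^4d}\|T\|_F^2.$$
The density of this vector is thus at most $(2\pi r^2/(\kappa^4d))^{-n/2}$. A ball of radius $s$ in $\mathbb R^n$ has volume at most $(2\pi es^2/n)^{n/2}$. So (5) has probability at most $(40\kappa^4u)^n$.

Choose $u$ so small that $e^{77}(40\kappa^4u)^{1/2}\le e^{-1}$. The union bound over $\Phi'$, $Z$ and $k$ is then at most $\sum_{k\ge1}e^{-kd}\le2e^{-d}$. Take $c_\kappa=u\kappa^{-4}$, and increase $d_0$ until $2e^{-d}+\Pr(\|\Xi\|>3)\le1/4$. ∎

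**Lemma A.5 (A Random Gauge Has Predictable Spectra).** *Let $0<r\le1/6$. Let $\tilde\Xi$ be $\Xi$ with its eigenvalues clipped to $[-3,3]$, and put $S=I+r\tilde\Xi$. For $U,V\in GL_d(\mathbb R)$, define*
$$\alpha(U)=\mathbb E\,\lambda(US^{1/2}),\qquad\beta(V)=\mathbb E\,\lambda(VS^{-1/2}).$$
*These vectors are nonincreasing. They depend only on $\lambda(U)$ and $\lambda(V)$, respectively, and this dependence is $1$-Lipschitz in $\|\cdot\|_\infty$. With probability at least $1-4d^{-3}$, every coordinate of both random vectors is within $4r\sqrt{\log d/d}$ of its mean.*

*Proof.* The law of $S$ is invariant under orthogonal conjugation. We may therefore take $U$ to be the diagonal matrix of its singular values. Changing its log entries by at most $s$ changes each coordinate of $\lambda(US^{1/2})$ by at most $s$. The same holds for $V$. This proves the first assertions.

Clipping is the Frobenius projection onto a convex set, so $\|S-S'\|\le r\|\Xi-\Xi'\|_F$. Since $S,S'\succeq I/2$, we have $S'\preceq(1+2\|S-S'\|)S$, and likewise with $S$ and $S'$ exchanged. Monotonicity of eigenvalues, applied to $USU^\top$ and $VS^{-1}V^\top$, shows that all $2d$ coordinates are $r$-Lipschitz functions of $\Xi$. Apply (3) and a union bound. ∎

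## Appendix B. Proof of Theorem 4.3

**Part 1: Normalization.** Write
$$W_Q(t)=s_Q(t)O_Q(t)U_t,\qquad W_K(t)=s_K(t)O_K(t)V_t.$$
Here the scalars are positive, the matrices $O_\bullet(t)$ have orthonormal columns, and $U_t,V_t$ are square with determinants of absolute value one. Their singular values lie in $[1/\kappa,\kappa]$, and $\gamma(U_tV_t^\top)=\gamma(P_t)$.

The vector $\lambda(U_t)$ is obtained from $(\log\hat\sigma_i(W_Q(t)))_i$ by subtracting its mean, and likewise for $V_t$. Thus
$$\|\lambda(U_t)-\lambda(U_{t_0})\|_\infty\le2\varepsilon,\qquad\|\lambda(V_t)-\lambda(V_{t_0})\|_\infty\le2\varepsilon.$$
It suffices to find gauges for the pairs $(U_t,V_t)$.

**Part 2: The frozen distributions.** Let $r=K\Lambda\omega$, where $K\ge1$ will depend only on $\kappa$. The constant $c$ is chosen after $K$. For small enough $c$, the hypothesis $\Lambda\omega\le c$ implies
$$d\ge d_0,\qquad\gamma\ge d^{-1/2},\qquad d^{-1/2}\le r\le1/6.$$

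Using Lemma A.5, set $\alpha=\alpha(U_{t_0})$ and $\beta=\beta(V_{t_0})$. Then $\sum_i(\alpha_i+\beta_i)=0$. Define the frozen distributions by normalizing the vectors $(e^{\alpha_i})_i$ and $(e^{\beta_i})_i$ to have sum one. They have the dependence asserted in property 2.

**Part 3: The gauge at time $t$.** Fix $t$. The events in Lemmas A.4 and A.5 hold together with positive probability. Choose such a $\Xi$, so that $S=I+r\Xi$. We may choose it separately for each $t$, so no union bound over time is needed.

Put $U=U_tS^{1/2}$ and $V=V_tS^{-1/2}$. Their singular values lie in $[1/b,b]$ with $b=2\kappa$, and $UV^\top=U_tV_t^\top$. Lemmas A.4, A.2 and A.3, in this order, show that $(U^\top U,V^\top V)$ is $\tau$-connected, where
$$\tau=c_1r/\Lambda=c_1K\omega$$
and $c_1\in(0,1]$ depends only on $\kappa$. In particular, $\tau\le r\le1$.

By Lemma A.5, the error relative to $(\alpha,\beta)$ satisfies
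$$\mathcal E(I)\le2\varepsilon+4r\sqrt{\log d/d}\le6K\omega^2.$$
Choose $K=8400b^4/c_1^2$. Then $\mathcal E(I)\le\tau^2/(1400b^4)$. The sum condition of Lemma A.1 holds because $|\det U\det V|=1$. That lemma gives $G$ with
$$\lambda(UG)=\alpha,\qquad\lambda(VG^{-\top})=\beta,\qquad\|G-I\|\le r.$$

Set $G_t=S^{1/2}G$. This gauge produces exactly the frozen distributions. Since $\|S^{1/2}-I\|\le3r$, we have $\|G_t-I\|\le5r=5K\Lambda\omega$. This proves property 1.

**Part 4: Further steps.** In this part, implied constants depend only on $\kappa$. Divide both $W_\bullet'(t)$ and $W_\bullet^+$ by $s_\bullet(t)$. The scaled twin has singular values in $[1/(4\kappa),4\kappa]$, and its Gram matrices are $\tau/2$-connected by Lemma A.1.

Passing to the scaled $W_\bullet^+$ changes the Gram matrices and the log singular values by $O(s)$. For $s\le c\omega^2$ and small enough $c$, (1) shows that the new pair is $\tau/4$-connected.

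Add a constant of size $O(s)$ to all entries of $\alpha$ to restore the sum condition. This does not change the corresponding singular distribution. Since $\tau=c_1K\omega$, Lemma A.1 applies for small enough $c$. It gives a gauge with $\|G-I\|=O(s/\omega)$, which proves property 3. ∎

## Appendix C. Proof of Theorem 4.4

Both examples have $D=d$ and times $t\in\{0,1\}$. For square $W$, the ratios $\sigma_i(W)/|\det W|^{1/d}$ depend only on $\hat\Sigma(W)$.

**Part 1: The square root is necessary.** Let
$$\ell=\Big(1,\,0,\,-\frac1{d-2},\,-\frac2{d-2},\,\dots,\,-1\Big),$$
and let $D_t$ be diagonal with log entries $\ell+t\varepsilon e_1$, where $e_1=(1,0,\dots,0)$. Set $W_Q(t)=W_K(t)=D_t$. The drift is at most $\varepsilon$, the condition numbers are at most $e^3$, and the spread of $P_t=D_t^2$ is at least $1/\log d$.

For any frozen twin, the quantity
$$\frac{\|W_Q'(t)\|\,\|W_K'(t)\|}{(\det P_t)^{1/d}}$$
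is independent of $t$. At time $1$, its numerator is at least $\|P_1\|=e^{2+2\varepsilon}$. Since $\det P_1=e^{2\varepsilon}\det P_0$, it follows that
$$\log\big(\|D_0G_0\|\,\|D_0G_0^{-\top}\|\big)\ge2+2\varepsilon(1-1/d)\ge2+\varepsilon.\tag{6}$$

We may assume that $\|G_0-I\|$ is below a small absolute constant. Write $G_0G_0^\top=I+E$, so that $\|E\|\le3\|G_0-I\|$. The top eigenvalue $e^2$ of $D_0^2$ is separated from the others by $e^2-1$. Perturbation theory for this eigenvalue gives, with absolute implied constants,
$$\|D_0G_0\|^2=e^2\big(1+E_{11}+O(\|E\|^2)\big),\qquad\|D_0G_0^{-\top}\|^2=e^2\big(1-E_{11}+O(\|E\|^2)\big).$$
The linear terms cancel in the product. The left side of (6) is therefore at most $2+O(\|G_0-I\|^2)$, which proves the first claim.

**Part 2: Spread is necessary.** Let $J$ be diagonal with $d/2$ entries equal to $1$ and $d/2$ equal to $-1$. Put $s_0=-\varepsilon/4$ and $s_1=\varepsilon/4$, and set
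$$W_Q(t)=e^J,\qquad W_K(t)=e^{-(1+s_t)J}.$$
The drift and spread are at most $\varepsilon$, the condition numbers are at most $e^3$, and $\det P_t=1$. For any frozen twin, the quantity
$$\sigma_1(W_Q'(t))\,\sigma_d(W_K'(t))=\frac{\|e^JG_t\|}{\|e^{(1+s_t)J}G_t\|}\tag{7}$$
is therefore independent of $t$.

We claim that if $\|G-I\|\le1/10$, then $a\mapsto\|e^{aJ}G\|$ is strictly increasing for $a\ge1/2$. Fix such an $a$ and a unit vector $v$ that attains the norm. Write
$$\|e^{aJ}Gv\|^2=e^{2a}p+e^{-2a}q,$$
where $p$ and $q$ are the squared norms of the components of $Gv$ in the two eigenspaces of $J$. This sum is at least $0.81e^{2a}$. Its second term is at most $1.21e^{-2a}$, which is less than half of that lower bound. With $v$ fixed, the sum is thus a convex function of $a$ with positive derivative at the chosen point. The claim follows.

If both gauges were within $1/10$ of $I$, then (7) would be greater than one at $t=0$ and less than one at $t=1$. This is a contradiction. ∎
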